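# A Direct Algorithm for Optimal Power-of-Two Lot Sizing in Finite Production Rate Assembly Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Roundy and Sun's theorem that an optimal power-of-two lot size policy for a finite production rate assembly system with $n$ facilities, in the model of Atkins, Queyranne and Sun, can be found in $O(n^3\log n)$ operations on real numbers. The algorithm is a single recursion on the assembly tree followed by rounding, and it takes $O(n^3)$ operations if median selection replaces sorting in the recursion.

---

Atkins, Queyranne and Sun [1] (1992) formulated this lot sizing problem and solved it in $O(n^5)$ time. Roundy and Sun [2] (1994) lowered the bound to $O(nD^2\log n)\le O(n^3\log n)$, where $D$ is the depth of the assembly tree. They introduce a variable for every route and embed the resulting network in the product of a tree and a chain. They then call two outside algorithms: that of Roundy [3] (1990) for multi-item distribution systems, which does the main work, and Roundy's rounding method. The proof below needs no reformulation, embedding or outside optimization algorithm. We first describe the solution of the relaxation by its level sets. Asking whether the last facility of a subtree belongs to a level set then gives an explicit recursion for the solution. The same level sets justify the rounding. We end with the algorithm, its running time and an example.

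Several ingredients are known. Solving a convex problem one level at a time is the method of Hochbaum and Queyranne [4] (2003), among others, and the nesting argument in Lemma 1 is that of Topkis [5] (1978). A single level is a special case of the problem that Del Pia and Di Gregorio [6] (2020) solve by dynamic programming. Parametric dynamic programs on trees appear, for other objectives, in Carlson and Eppstein [7] (2005) and in Kolmogorov, Pock and Rolínek [8] (2015). Vidal, Gribel and Jaillet [9] (2017) use solutions of subproblems to bound the next solution, much as Lemma 2 does. Rounding with a variable base is due to Roundy [10] (1986); see also Teo and Bertsimas [11] (2001). The contribution of this note is the recursion of Lemma 2, which replaces both the reduction in [2] and the algorithm of [3].

The facilities $N=\{1,\dots,n\}$ form a tree directed toward facility $1$. If $j$ lies on the path from $i$ to $1$, the *route* $\langle i,j\rangle$ is the set of facilities from $i$ to $j$, ends included. Let $R$ be the set of routes, and $D$ the largest number of facilities in a route. Let $T_i$ consist of $i$ and all facilities upstream of it, so that $\sum_i|T_i|=|R|\le nD$. With the demand rate absorbed into the setup costs $K_k$, the relaxation of [1, 2] is

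$$
(RP):\qquad C^*=\min_{Q>0} f(Q),\qquad f(Q)=\sum_{k\in N}\frac{K_k}{Q_k}+\sum_{P\in R}H_P\max_{k\in P}Q_k .
$$

The path holding costs $H_P$ are nonnegative, and we write $H_{ij}$ for $H_{\langle i,j\rangle}$. We take $K_k>0$; zero setup costs are treated after the Theorem. We assume that each facility lies on a route with $H_P>0$, since otherwise there is no optimum.

A *power-of-two policy with base* $\beta>0$ is a vector $Q$ with all entries in $\beta2^{\mathbb Z}$. It is *optimal* if it minimizes $f$ over all such vectors and all bases. By [1], $f(Q)$ is the average cost of the policy $Q$, and no feasible policy of any kind costs less than $C^*$. As in [2], these two facts serve only to interpret the result. Arithmetic operations, comparisons, square roots and rounding to a power of two take unit time.

For $t>0$ and $S\subseteq N$, define

$$
c_t(S)=\sum_{k\in S}\frac{K_k}{t^2}+\sum_{P\not\subseteq S}H_P,\qquad V(t)=\min_{S}c_t(S),\qquad L_t(Q)=\{k:Q_k\le t\}.
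$$

We have $1/Q_k=\int_{Q_k}^\infty t^{-2}\,dt$, and $P\not\subseteq L_t(Q)$ exactly when $t<\max_{k\in P}Q_k$. Hence

$$
f(Q)=\int_0^\infty c_t(L_t(Q))\,dt. \tag{1}
$$

The first lemma finds one vector that minimizes the integrand for every $t$. It does not use the tree, and holds for any finite list of nonempty sets $P$ with weights $H_P\ge0$. We put $1/\infty=0$ and $\inf\emptyset=\infty$.

**Lemma 1 (Level Sets)**

*Let $Q^*_k=\inf\{t: k\text{ belongs to some minimizer of }c_t\}$. Then $0<Q_k^*\le\infty$, and for every $t>0$:*

*(a) facility $k$ belongs to no minimizer of $c_t$ if $t<Q_k^*$, and to every minimizer if $t>Q_k^*$;*

*(b) $L_t(Q^*)$ minimizes $c_t$;*

*(c) $V(t)=\sum_k K_k/\max(t,Q_k^*)^2$.*

**Proof.** For small $t$ the only minimizer is $\emptyset$, so $Q_k^*>0$. Let $t<u$, and let $S$ and $S'$ minimize $c_t$ and $c_u$ respectively. Any $P$ is contained in at least as many of the two sets $S\cap S'$, $S\cup S'$ as of the two sets $S$, $S'$. Therefore

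$$
c_t(S\cap S')+c_u(S\cup S')\le c_t(S)+c_u(S')-\left(t^{-2}-u^{-2}\right)\sum_{k\in S\setminus S'}K_k .
$$

Minimality forces $S\subseteq S'$, which proves (a).

By (a), $L_t(Q^*)$ minimizes $c_u$ for all $u$ slightly larger than $t$. Letting $u\downarrow t$ gives (b).

On each interval between the values $Q_k^*$, both sides of (c) equal $\sum_{k\in L_t(Q^*)}K_k/t^2$ plus a constant. Both sides are continuous, so their difference is constant. Both tend to $0$ as $t\to\infty$, because $0\le V(t)\le c_t(N)$. This proves (c). $\square$

In $(RP)$, every set other than $N$ incurs a positive holding cost, so $N$ is the only minimizer for large $t$ and $Q^*$ is finite. By (1) and (b),

$$
Q^*\text{ solves }(RP),\qquad C^*=\int_0^\infty V(t)\,dt. \tag{2}
$$

We compute $Q^*$ through one subproblem for each route $\langle i,j\rangle$. Its facilities are $T_i$. For every route $P=\langle k,l\rangle$ with $k\in T_i$ and $l\in\langle k,j\rangle$, it has the set $P\cap T_i$ with weight $H_P$. In words, we keep the routes that start in $T_i$ and go no further than $j$, and cut them off at $i$.

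Let $c_t^{ij}$ be the set function of this subproblem, and $Q^{ij}\in(0,\infty]^{T_i}$ the vector that Lemma 1 gives for it. Then $Q^{11}=Q^*$. The routes of the subproblem that contain $i$ have total weight

$$
W_{ij}=\sum_{l\in\langle i,j\rangle}\ \sum_{k\in T_i}H_{kl}.
$$

**Lemma 2 (Recursion)**

*Fix a route $\langle i,j\rangle$. For each immediate predecessor $p$ of $i$ and each $k\in T_p$, put $a_k=Q_k^{pj}$ and $b_k=Q_k^{pp}$. Let*

$$
g(t)=\frac{K_i}{t^2}-W_{ij}+\sum_{k\in T_i\setminus\{i\}}\left(\frac{K_k}{\max(t,a_k)^2}-\frac{K_k}{\max(t,b_k)^2}\right), \tag{3}
$$

*and let $\tau=Q_i^{ij}$. Then $g(t)>0$ for $t<\tau$ and $g(t)<0$ for $t>\tau$. Thus $\tau$ is the unique zero of $g$, or $\infty$ if $g$ has no zero. For $k\in T_i\setminus\{i\}$,*

$$
Q_k^{ij}=\begin{cases}b_k,&\text{if }b_k<\tau,\\ \max(\tau,a_k),&\text{otherwise.}\end{cases} \tag{4}
$$

**Proof.** Let $S\subseteq T_i$. If $i\in S$, the routes that start at $i$ are not charged, and a route that starts in $T_p$ is charged exactly when its part in $T_p$ is not contained in $S$. If $i\notin S$, all routes containing $i$ are charged, and each other route lies inside one $T_p$. So

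$$
c_t^{ij}(S)=\begin{cases}K_i/t^2+\sum_p c_t^{pj}(S\cap T_p),&\text{if }i\in S,\\[2pt] W_{ij}+\sum_p c_t^{pp}(S\cap T_p),&\text{if }i\notin S.\end{cases} \tag{5}
$$

In either line the sets $S\cap T_p$ can be optimized independently. By Lemma 1(c), $g(t)$ is the minimum of the first line minus the minimum of the second. Lemma 1(a), applied to facility $i$, now gives the signs of the continuous function $g$.

Next let $k\in T_p$, and let $S$ minimize $c_t^{ij}$. By (5), $S\cap T_p$ minimizes $c_t^{pp}$ if $t<\tau$, and minimizes $c_t^{pj}$ if $t>\tau$. So for $t\notin\{\tau,a_k,b_k,Q_k^{ij}\}$, Lemma 1(a) gives

$$
t>Q_k^{ij}\iff k\in S\iff b_k<t<\tau\ \text{ or }\ t>\max(\tau,a_k).
$$

Taking the infimum of these $t$ gives (4). $\square$

It remains to round. For $\beta>0$, let $Q_k^\beta$ be the smallest member of $\beta2^{\mathbb Z}$ that is at least $Q_k^*/\sqrt2$.

**Lemma 3 (Rounding)**

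*The vector $Q^\beta$ minimizes $f$ among power-of-two policies with base $\beta$. For some $\beta\in[1,2)$, $f(Q^\beta)\le C^*/(\sqrt2\ln2)$.*

**Proof.** Let $Q$ have base $\beta$, and let $x$ range over $\beta2^{\mathbb Z}$. The set $L_t(Q)$ is constant for $x\le t<2x$, and $\int_x^{2x}c_t(S)\,dt=x\,c_{\sqrt2x}(S)$ for every $S$. By (1),

$$
f(Q)=\sum_x x\,c_{\sqrt2x}(L_x(Q))\ \ge\ \sum_x x\,V(\sqrt2x).
$$

Since $L_x(Q^\beta)=L_{\sqrt2x}(Q^*)$, Lemma 1(b) gives equality for $Q=Q^\beta$. This proves the first claim. Together with (2), it also gives

$$
\int_1^2 f(Q^\beta)\,\frac{d\beta}{\beta}=\sum_{m\in\mathbb Z}\int_1^2 2^mV(\sqrt2\,\beta2^m)\,d\beta=\int_0^\infty V(\sqrt2x)\,dx=\frac{C^*}{\sqrt2}.
$$

The second claim follows because $\int_1^2d\beta/\beta=\ln2$. $\square$

The algorithm has three steps.

1. **Solve the relaxation.** Take the facilities $i$ with predecessors first. For each $j$ from $i$ to $1$ along the tree, compute $Q^{ij}$ by Lemma 2. (At a leaf the sum in (3) is empty.) Set $Q^*=Q^{11}$.

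   Obtaining $W_{ij}$ from its value for the previous $j$ takes $O(|T_i|)$ time, and so does (4). To find $\tau$, sort the finite breakpoints $a_k,b_k$. Between breakpoints $g$ has the form $\alpha/t^2+\gamma$, and passing a breakpoint changes one term of (3). One scan therefore finds the zero or shows that there is none. Since $\sum_{\langle i,j\rangle\in R}|T_i|\le D\sum_i|T_i|\le nD^2$, this step takes $O(nD^2\log n)$ time.

2. **Allocate the holding costs.** Assign each $H_P$ to one facility of $P$ at which $Q^*$ is largest, and let $h_k$ be the total assigned to $k$. Walking from each facility to facility $1$ with a running maximum does this in $O(nD)$ time. Rounding is monotone, so
$$
f(Q)=\sum_k\left(K_k/Q_k+h_kQ_k\right)
$$
whenever $Q$ is a positive multiple of some $Q^\beta$.

3. **Choose the base.** Write $Q_k^*/\sqrt2=r_k2^{e_k}$ with $1\le r_k<2$ and $e_k\in\mathbb Z$. For $\beta\in[1,2)$, the vector $y=Q^\beta/\beta$ has $y_k=2^{e_k+1}$ if $\beta<r_k$, and $y_k=2^{e_k}$ otherwise. Sort the $r_k$ and run through these at most $n+1$ vectors, updating $X=\sum_kK_k/y_k$ and $Y=\sum_kh_ky_k$ as each entry changes. For a vector $y$ with the least $XY$, output $\sqrt{X/Y}\,y$. This step takes $O(n\log n)$ time.

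The sorting in Step 1 can be avoided, because the median of $m$ numbers can be found in $O(m)$ time (Blum et al. [12] (1973)). Keep an open interval, initially $(0,\infty)$, that contains the zero of $g$ if there is one. Collect all terms of (3) with no breakpoint inside it into one expression $\alpha/t^2+\gamma$. Evaluate $g$ at the median of the remaining breakpoints. By Lemma 2, this either finds $\tau$ or tells which side to keep, and at most half of the breakpoints remain. When none remain, solve $\alpha/t^2+\gamma=0$. The work is a geometric series with sum $O(|T_i|)$, so Step 1 then takes $O(nD^2)$ time.

**Theorem (Optimal Policy)**

*Suppose that all $K_k>0$, all $H_P\ge0$, and each facility lies on a route with $H_P>0$. The algorithm solves $(RP)$ and finds an optimal power-of-two policy $Q$, whose effectiveness satisfies*

$$
C^*/f(Q)\ge\sqrt2\ln2>0.98 .
$$

*It takes $O(nD^2\log n)\le O(n^3\log n)$ time with sorting, and $O(nD^2+n\log n)\le O(n^3)$ time with median selection.*

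**Proof.** Step 1 solves $(RP)$ by Lemma 2 and (2). In Step 3, $f(\lambda y)=X/\lambda+Y\lambda$ has its minimum $2\sqrt{XY}$ at $\lambda=\sqrt{X/Y}$. The output is thus a power-of-two policy that costs no more than any $Q^\beta$ with $1\le\beta<2$. Every power-of-two policy has a base in this range, so Lemma 3 gives optimality and the effectiveness bound. The running times are the sums of those of the three steps. $\square$

**Remark.** Facilities with $K_k=0$ can be deleted beforehand, in $O(nD)$ time. Shorten the routes accordingly, add the weights of routes that become equal, and drop empty routes. This cannot increase the cost of any vector. A forest remains; apply Step 1 to each of its trees, and Steps 2 and 3 to the whole. The deleted facilities are then restored at no cost. In the relaxation they get lot size $0$, as [2] permits, with $0/0=0$. In the policy they get the smallest of the other lot sizes. The latter fails only if a dropped route has positive weight. In that case no optimal power-of-two policy exists, since halving the deleted facilities' lot sizes always lowers $f$.

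**Example.** Facilities $3$ and $4$ supply facility $2$, which supplies facility $1$. All setup costs are $3600$. The table gives the holding costs and the results of Step 1.

| $\langle i,j\rangle$ | $H_{ij}$ | $W_{ij}$ | $Q_1^{ij}$ | $Q_2^{ij}$ | $Q_3^{ij}$ | $Q_4^{ij}$ |
|---|---|---|---|---|---|---|
| $\langle4,4\rangle$ | 1 | 1 | | | | 60 |
| $\langle4,2\rangle$ | 3 | 4 | | | | 30 |
| $\langle4,1\rangle$ | 5 | 9 | | | | 20 |
| $\langle3,3\rangle$ | 25 | 25 | | | 12 | |
| $\langle3,2\rangle$ | 0 | 25 | | | 12 | |
| $\langle3,1\rangle$ | 11 | 36 | | | 10 | |
| $\langle2,2\rangle$ | 9 | 12 | | 20 | 12 | 30 |
| $\langle2,1\rangle$ | 5 | 33 | | 12 | 12 | 20 |
| $\langle1,1\rangle$ | 7 | 28 | 15 | 15 | 12 | 20 |

The last row comes from the two above it, with $a=(12,12,20)$ and $b=(20,12,30)$. For $12\le t\le20$ we have $g(t)=7200/t^2-32$, so $\tau=15$. Formula (4) gives $Q^*=(15,15,12,20)$, and $C^*=1920$.

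Up to scale, Step 3 examines $y=(1,1,1,1)$, $(2,2,1,2)$ and $(1,1,1,2)$, with $XY=950400$, $963000$ and $945000$. The optimal power-of-two policy is $\sqrt{168}\,(1,1,1,2)$, and its cost is about $1944.2$.
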